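# Approximating Minor-Free Pseudo-Boolean Functions with Logarithmically Many Min-Cut Crossovers

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Articulation Points Partition Crossover flips a variable in one parent before recombination, so that the remaining variables can be inherited in smaller groups. This paper shows that flipping before recombining leads to an approximation scheme. We present a genetic algorithm that flips the most influential variables of the mate, recombines the parents with a minimum cut version of Partition Crossover, and flips fewer variables as the generations advance. Suppose that the variable interaction graph excludes a fixed minor, as planar graphs do. For any fixed accuracy and failure probability, a random population of constant size and $O(\log N)$ crossovers then give a $(1-\varepsilon)$-approximation of any sum of nonnegative subfunctions of $N$ variables. The weights of the subfunctions and the degrees of the variables are arbitrary. The algorithm computes no separator, embedding or tree decomposition. We also give a planar instance on which the same algorithm fails without the flips, and on which the DRILS algorithm needs exponential time to exceed $11/16$ of the optimum, even with optimal recombination.

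**KEYWORDS:** Partition Crossover, Gray-box optimization, approximation schemes, graph minors, pseudo-Boolean optimization

## 1 INTRODUCTION

A $k$-bounded pseudo-Boolean function is a sum of subfunctions that read at most $k$ bits each. Gray-Box algorithms [22] use this representation to build operators that examine many solutions at once. Partition Crossover (PX) [21] chooses the better parent in every connected component of the recombination graph. Chicano, Ochoa, Whitley and Tinós [6] observed that it can pay to damage a parent first. Their operator, APX, flips an articulation point to break a component. They proposed, as future work, flipping several variables per component and using the operator in a genetic algorithm.

The guarantees for these operators, and for the later Dynastic Potential Crossover [7], concern a single recombination: the child is the best member of a large set of offspring. They do not say how close repeated recombination gets to the global optimum.

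This paper gives such a guarantee for every function whose variable interaction graph excludes a fixed minor. This NP-hard class contains weighted planar MAX-3SAT and two-dimensional spin glasses with fields, as well as adjacent NK landscapes with fixed $K$. For fixed accuracy and failure probability, we prove that **a random population of constant size and $O(\log N)$ crossovers suffice** to come within $\varepsilon W$ of the optimum, where $W$ is the total weight of the subfunctions (Theorem 3.6). Relative guarantees follow (Corollary 3.7). The crossover is not APX itself, but an extension of PX computed with one minimum cut.

The flips follow a simple rule. A variable is *locked* while its weighted degree is above a threshold, and the threshold doubles in each generation. Before a recombination, the locked variables of the mate are flipped to match the other parent. The population thus keeps several settings of the heavy variables alive until the lighter variables have adapted to each of them.

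Approximation schemes for minor-free graphs are known, and they work by constructing a decomposition of the graph. Our contribution is that a constant-size population can replace the decomposition. To our knowledge, no such result was known for an evolutionary algorithm or a generic local search, even on planar graphs.

Section 2 gives the background and discusses earlier work. Section 3 presents and analyzes the algorithm. Section 4 compares it with other heuristics, and Section 5 concludes.

## 2 BACKGROUND

We maximize

$$f(x)=\sum_{l=1}^{M} f_l(x),\qquad x\in\{0,1\}^N,$$

where $f_l$ reads a nonempty set $e_l$ of at most $k$ variables. We assume $f_l\ge0$, which can be arranged by adding constants. Define

$$r_l=\max f_l,\qquad W=\sum_l r_l,\qquad d_v=\sum_{l:\,v\in e_l} r_l .$$

We call $d_v$ the *weighted degree* of variable $v$ and assume $W>0$. Note that $d_v\le W$ and $\sum_v d_v\le kW$. We fix an optimal solution $x^*$, with value $f^*$.

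For a set $R$ of subfunctions, $f_R$ is their sum and $V(R)$ is the set of variables they read. Quantities such as $r$ and $d$ are extended to sets by summation.

### 2.1 Variable Interaction Graph

The variable interaction graph (VIG) joins two variables when some subfunction reads both. A graph has a $K_h$ *minor* if it contains $h$ disjoint connected vertex sets that are pairwise adjacent. Planar graphs have no $K_5$ minor, and graphs of treewidth $t$ have no $K_{t+2}$ minor. Each $e_l$ is a clique of the VIG, so we can take $k<h$ when the VIG has no $K_h$ minor.

### 2.2 Partition Crossover

An *offspring* of $x$ and $y$ is a string that takes each bit from one of them. The *recombination graph* is the subgraph of the VIG induced by the variables on which $x$ and $y$ differ. PX returns the best offspring that takes each component of this graph from a single parent. Flipping a differing variable in one parent deletes it from the graph, and APX tries one such flip per component.

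The DRILS algorithm [8] starts by hill climbing from a random string. It then repeatedly flips $\alpha N$ random bits, climbs to a new local optimum, and recombines it with the previous one.

### 2.3 Approximation Schemes

Baker [2] obtained approximation schemes on planar graphs by cutting them into pieces of small treewidth. Grohe [14], Demaine et al. [9] and Dvořák [12] extended the method to minor-free graphs, and Hermelin et al. [16] applied it to quadratic pseudo-Boolean functions. Evolutionary algorithms can imitate dynamic programming when its states are built into their representation [11].

Some heuristics need no decomposition. Local search is an approximation scheme for several unweighted problems on graphs with small separators [4, 15]. Random local updates work on graphs of polynomial growth [17]. Skachkov and Dorn [20] recently obtained a scheme from the Metropolis process for vertex selection problems on minor-free graphs, including a weighted version. Section 4 shows that neither bounded-radius local search nor the fixed-temperature Metropolis process has such a guarantee, from every starting point, for general functions with a planar VIG.

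## 3 RECOMBINATION WITH LOCKED VARIABLES

We first describe the operator and the algorithm. Then we show that the subfunctions can be grouped into nested regions, each of which reads few heavy variables. Finally, we prove that the algorithm assembles good solutions along these regions. The regions appear only in the analysis.

### 3.1 Cut Partition Crossover

A subfunction $f_l$ is *intact* in an offspring $z$ if $z$ agrees with one of the parents on all of $e_l$. PX considers exactly the offspring in which every subfunction is intact. We allow subfunctions to be broken, but give no credit for them:

$$\underline f(z)=\sum_{l\text{ intact in }z} f_l(z)\ \le\ f(z).$$

*Cut Partition Crossover* (CPX) returns an offspring that maximizes $\underline f$. It is never worse than PX, and it satisfies

$$f(\mathrm{CPX}(x,y))\ \ge\ \underline f(z)\quad\text{for every offspring } z \text{ of } x \text{ and } y. \tag{1}$$

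This operator is an instance of the graph cut moves used in computer vision [3, 18]. We include the standard construction for completeness.

**Lemma 3.1.** *CPX can be computed with one minimum cut in a network of size $O(N+kM)$.*

*Proof.* Let $D$ be the set of differing variables and let $D_l=e_l\cap D$. The network has a source, a sink and a node for each variable in $D$. For each $l$ with $D_l\neq\emptyset$, add nodes $p_l$ and $q_l$ and the following arcs:

- from the source to $p_l$, with capacity $f_l(y)$;
- from $q_l$ to the sink, with capacity $f_l(x)$;
- $p_l\to v$ and $v\to q_l$ for all $v\in D_l$, with infinite capacity.

Fix the set $T\subseteq D$ of variables on the source side. The cheapest corresponding cut pays $f_l(y)$ unless $D_l\subseteq T$, and pays $f_l(x)$ unless $D_l\cap T=\emptyset$. Its capacity is therefore a constant minus $\underline f(z)$, where $z$ takes $T$ from $y$ and the other bits from $x$. □

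### 3.2 The Algorithm

The *level* $\operatorname{lev}(v)$ of a variable is the least integer $j\ge0$ such that $d_v\le 2^jW/N$. All levels are at most $L=\lceil\log_2N\rceil$. Since $2^{\operatorname{lev}(v)}W/N\le W/N+2d_v$, we have

$$\frac WN\sum_v 2^{\operatorname{lev}(v)}\le 3kW. \tag{2}$$

In generation $j$, the variables of level greater than $j$ are *locked* and the others are *free*. Algorithm 1 has two parameters: the population size $\mu$ and an acceptance threshold $\eta>0$. Individual $i$ at the start of generation $j$ is denoted by $x^i_j$.

**Algorithm 1** Staged Recombination

```
 1: draw x[0,1], ..., x[0,μ] independently and uniformly
 2: for j = 0 to L do
 3:    for i = 1 to μ do
 4:       z ← x[j,i]
 5:       repeat
 6:          for p = 1 to μ do
 7:             y ← x[j,p]
 8:             flip in y each variable of level > j that differs from z
 9:             child ← CPX(z, y)
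10:             if f(child) > f(z) + η then z ← child
11:       until z does not change during a whole pass
12:       x[j+1,i] ← z
13: return the best of x[L+1,1], ..., x[L+1,μ]
```

The only randomness is in Line 1. Because of Line 8, an individual never changes a locked variable. Hence

$$x^i_j \text{ agrees with } x^i_0 \text{ on all variables of level at least } j. \tag{3}$$

### 3.3 Finding the Regions

We need a separator theorem with vertex costs. For planar graphs it is due to Djidjev [10]. The proof below adapts the argument of Alon, Seymour and Thomas [1] for unit costs.

**Lemma 3.2.** *Let $G$ have no $K_h$ minor, let its vertices have costs $c_v>0$, and let $Q=\sum_v c_v^2$. There is a vertex set $X$ with $c(X)\le h^{3/2}\sqrt Q$ such that $\sum_{v\in K}c_v^2\le Q/2$ for every component $K$ of $G-X$.*

*Proof.* Put $\rho=\sqrt{hQ}$. We start with the following claim.

*Claim.* Let $A_1,\dots,A_t$ be subsets of a nonempty vertex set $K$, with $0\le t\le h$. There is $Z\subseteq K$ with $c(Z)\le\rho$ such that either

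1. $Z$ is nonempty, connected and meets every $A_i$, or
2. no component of $G[K\setminus Z]$ meets every $A_i$.

If $t=0$, a single vertex satisfies the first alternative. Otherwise, take $t$ copies of $G[K]$ with the same costs, and join copies $i$ and $i+1$ of each vertex of $A_{i+1}$. A *route* is a path from $A_1$ in the first copy to any vertex of the last copy. Every route projects to a connected set that meets all the $A_i$, and every such set contains the projection of a route. If some route costs at most $\rho$, the first alternative holds.

Suppose that all routes cost more than $\rho$. Let $\operatorname{dist}(a)$ be the least cost of a path from $A_1$ in the first copy to node $a$, counting both ends. For $\theta\in(0,\rho]$ put

$$Z_\theta=\{a:\ \operatorname{dist}(a)-c_a<\theta\le \operatorname{dist}(a)\}.$$

On any route, the first node with $\operatorname{dist}\ge\theta$ belongs to $Z_\theta$. For uniform $\theta$, node $a$ belongs to $Z_\theta$ with probability at most $c_a/\rho$. Thus some $Z_\theta$ costs at most $tQ/\rho\le\rho$, and its projection satisfies the second alternative. This proves the claim.

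Call a set $K$ *large* if $\sum_{v\in K}c_v^2>Q/2$, and let $\partial K$ be the set of its neighbors outside $K$. If $G$ has no large component, take $X=\emptyset$. Otherwise, consider *configurations* $(K;B_1,\dots,B_t)$ of disjoint nonempty connected sets such that:

- $K$ is large and the $B_i$ are pairwise adjacent;
- $\partial K\subseteq\bigcup_iB_i$, and $c(\partial K\cap B_i)\le\rho$ for all $i$.

A large component of $G$ is a configuration with $t=0$. Every configuration has $t\le h-1$. Choose one with $|K|$ minimum and, subject to that, $t$ minimum. Then each $A_i=K\cap\partial B_i$ is nonempty, because otherwise $B_i$ could be dropped.

Take $Z$ from the claim and put $X=\partial K\cup Z$. We have $c(X)\le h\rho$, as required. Suppose that $G-X$ has a large component $K'$. It intersects $K$ and avoids $\partial K$, so it is a component of $G[K\setminus Z]$.

In the first alternative, $(K';B_1,\dots,B_t,Z)$ is a configuration with $|K'|<|K|$, a contradiction.

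In the second alternative, $K'$ misses some $A_i$. Let $B_i'$ be the component of $G[B_i\cup(K\setminus K')]$ that contains $B_i$. Let $K''$ be the component of $G[K\setminus B_i']$ that contains $K'$. Since $A_i\subseteq B_i'$, we have $|K''|<|K|$.

Consider an edge $uv$ with $u\in B_i'$ and $v\in K''$. Then $v\in K'$, since otherwise $v$ would belong to $B'_i$. As $K'$ misses $A_i$, we have $u\notin B_i$. Hence $u$ is a neighbor of $K'$ in $K\setminus K'$, that is, $u\in Z$. This shows that $\partial K''\cap B_i'\subseteq Z$. All other vertices of $\partial K''$ lie in $\partial K$. Replacing $K$ and $B_i$ with $K''$ and $B_i'$ gives a smaller configuration, again a contradiction. □

The parts of a partition of the subfunctions are called *regions*. The partition *splits* a variable if two of its regions read that variable. The next lemma is a version with costs of Frederickson's recursive division [13].

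**Lemma 3.3.** *Suppose that the VIG has no $K_h$ minor. Let $0<c_v\le1$ for all $v$, and let $b\ge144h^3$. The subfunctions have a partition in which every region $R$ satisfies $\sum_{v\in V(R)}c_v^2\le b$, and the split variables have total cost at most*

$$\frac{12h^{3/2}}{\sqrt b}\sum_v c_v^2 .$$

*Proof.* Put $\sigma=h^{3/2}$ and $q(R)=\sum_{v\in V(R)}c_v^2$. Start with a single region. While a region $R$ has $q=q(R)>b$, apply Lemma 3.2 to the VIG of $R$. The separator satisfies $c(X)\le\sigma\sqrt q\le q/12$.

Arrange the components in two groups, each with sum of squared costs at most $2q/3$. This is possible because no component exceeds $q/2$. A subfunction cannot read variables of both groups. We can therefore divide $R$ into $R_1$ and $R_2$ with $V(R_1)\cap V(R_2)\subseteq X$, one part for each group. Writing $q_i=q(R_i)$ and using $c_v^2\le c_v$, we get

$$q\le q_1+q_2\le q+\sigma\sqrt q,\qquad q/4\le q_i\le 3q/4 .$$

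In particular, the process terminates, and $\sqrt{q_1}+\sqrt{q_2}\ge\frac43\sqrt q$.

We show by induction that, if $q\ge b/4$, the separators used inside $R$ cost at most $12\sigma q/\sqrt b-6\sigma\sqrt q$ in total. For $b/4\le q\le b$, no separator is used and the bound is nonnegative. For $q>b$, the total is at most

$$\sigma\sqrt q+\frac{12\sigma(q+\sigma\sqrt q)}{\sqrt b}-8\sigma\sqrt q\ \le\ \frac{12\sigma q}{\sqrt b}-6\sigma\sqrt q,$$

because $12\sigma\le\sqrt b$. Every split variable belongs to one of these separators. If the initial region has $q\le b$, no variable is split. □

We now combine one partition for each level. A *$b$-hierarchy* is a sequence $\mathcal P_0,\dots,\mathcal P_{L+1}$ of partitions of the subfunctions such that:

- $\mathcal P_j$ refines $\mathcal P_{j+1}$, and $\mathcal P_{L+1}$ has one region;
- every region of $\mathcal P_j$ reads at most $b$ variables of level at least $j$.

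The *seam* $S_j$ is the set of variables of level at most $j$ that are split by $\mathcal P_j$. The *cost* of the hierarchy is $\sum_{j=0}^{L}d(S_j)$.

A region may read any number of lighter variables, and splitting a locked variable costs nothing. A free variable, however, is charged in every generation in which it is split. The next lemma shows that the total charge does not grow with the number of generations.

**Lemma 3.4.** *If the VIG has no $K_h$ minor and $b\ge144h^3$, there is a $b$-hierarchy of cost at most $468\,k\,h^{3/2}\,W/\sqrt b$.*

*Proof.* For $m=0,\dots,L$, define the costs

$$c^{(m)}_v=\begin{cases}1&\text{if }\operatorname{lev}(v)\ge m,\\ (t+1)\,2^{-t}&\text{if }t=m-\operatorname{lev}(v)\ge1.\end{cases}$$

They lie in $(0,1]$. Let $\mathcal D_m$ be the partition given by Lemma 3.3 for these costs, and let $X_m$ be the set of variables it splits. Each region of $\mathcal D_m$ reads at most $b$ variables of level at least $m$, since they have cost 1. For $j\le L$, let $\mathcal P_j$ be the common refinement of $\mathcal D_j,\dots,\mathcal D_L$. Together with the one-region partition $\mathcal P_{L+1}$, this is a $b$-hierarchy.

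If $v\in S_j$, then $v\in X_m$ for some $m$ with $\operatorname{lev}(v)\le j\le m$. A pair $(v,m)$ accounts for at most $m-\operatorname{lev}(v)+1$ values of $j$, and

$$(m-\operatorname{lev}(v)+1)\,d_v\le \frac WN\,2^m c^{(m)}_v .$$

Therefore

$$\sum_j d(S_j)\ \le\ \frac WN\sum_m2^m c^{(m)}(X_m)\ \le\ \frac{12h^{3/2}}{\sqrt b}\cdot\frac WN\sum_v\sum_m 2^m\big(c^{(m)}_v\big)^2 .$$

Because the costs are squared, the inner sum is dominated by the levels near $\operatorname{lev}(v)$:

$$\sum_m 2^m\big(c^{(m)}_v\big)^2\le 2^{\operatorname{lev}(v)}\Big(2+\sum_{t\ge1}\frac{(t+1)^2}{2^{t}}\Big)=13\cdot2^{\operatorname{lev}(v)} .$$

Equation (2) now gives the bound, as $12\cdot13\cdot3=468$. □

### 3.4 Evaluating the Final Population

Fix a hierarchy. A region $R\in\mathcal P_j$ is *covered* if every assignment to its variables of level at least $j$ occurs in the initial population. Let $R_j(l)$ be the region of $\mathcal P_j$ that contains subfunction $l$. We call $l$ *bad* if $R_{\operatorname{lev}(v)}(l)$ is not covered for some $v\in e_l$.

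The next lemma is deterministic. Its last step, which sums one test move for each mate, follows the analysis of expansion moves in [3].

**Lemma 3.5.** *Let $B$ be the set of bad subfunctions. Every individual $z$ of the final population satisfies*

$$f(z)\ \ge\ f^*-r(B)-\sum_{j=0}^Ld(S_j)-(L+1)\mu^2\eta .$$

*Proof.* We assign an index $\iota(R)\in\{1,\dots,\mu\}$ to each region, from the top down. Regions of different partitions are treated as distinct. The region of $\mathcal P_{L+1}$ receives the index of $z$.

Let $R\in\mathcal P_j$ be contained in $R^+\in\mathcal P_{j+1}$. If $R$ is covered, choose $\iota(R)$ so that $x_0^{\iota(R)}$ agrees

- (a) with $x_0^{\iota(R^+)}$ on the variables of $V(R)$ of level greater than $j$, and
- (b) with $x^*$ on the variables of $V(R)$ of level exactly $j$.

If $R$ is not covered, put $\iota(R)=\iota(R^+)$. Property (a) holds in both cases. Define

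$$\Phi_j=\sum_{R\in\mathcal P_j}f_R\big(x_j^{\iota(R)}\big),$$

so that $\Phi_{L+1}=f(z)$.

*The initial population.* Suppose that $l$ is not bad, and let $v\in e_l$ have level $j$. By (b), the initial individual assigned to $R_j(l)$ agrees with $x^*$ on $v$. By (a), so do those assigned to $R_{j-1}(l),\dots,R_0(l)$. Hence $l$ contributes $f_l(x^*)$ to $\Phi_0$, and

$$\Phi_0\ge f^*-r(B). \tag{4}$$

*One generation.* Fix $j\le L$ and two indices $i,p$. Let $A$ be the union of the regions $R\in\mathcal P_j$ with $\iota(R^+)=i$ and $\iota(R)=p$. Let $A'\subseteq A$ consist of the subfunctions that read a variable of $S_j$.

Put $u=x^i_{j+1}$, and let $y$ be the string obtained from $x^p_j$ by copying the locked variables from $u$. The last pass of the algorithm rejected the child of $u$ and $y$. By (1), every offspring $w$ of these two parents satisfies

$$\underline f(w)\le f(u)+\eta. \tag{5}$$

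By (a) and (3), the strings $x^p_j$ and $u$ already agree on the locked variables of $V(A)$. So the flips do not affect $A$, and $y$ agrees with $x^p_j$ on $V(A)$.

Let $w$ take from $y$ the free variables of $V(A)\setminus S_j$, and take all other bits from $u$. There are three kinds of subfunctions:

- A subfunction outside $A$ reads none of the variables taken from $y$, because those variables are not split. It is intact, with value $f_l(u)$.
- A subfunction in $A\setminus A'$ takes all its free variables from $y$, and the parents agree on its locked variables. It is intact, with value $f_l(y)=f_l(x^p_j)$.
- A subfunction in $A'$ contributes at least $0\ge f_l(x_j^p)-r_l$ to $\underline f(w)$.

Substituting in (5), we obtain

$$f_A(x^i_{j+1})\ \ge\ f_A(x^p_j)-r(A')-\eta .$$

As $(i,p)$ ranges over the $\mu^2$ pairs, the sets $A$ partition the subfunctions. The subfunctions that read $S_j$ have total weight at most $d(S_j)$. Summing gives

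$$\Phi_{j+1}\ge\Phi_j-d(S_j)-\mu^2\eta. \tag{6}$$

The lemma follows from (4) and (6). □

**Theorem 3.6.** *Let $f$ be a sum of nonnegative subfunctions of at most $k$ variables each, whose VIG has no $K_h$ minor. For $\varepsilon,\delta\in(0,1)$, set*

$$b=\Big\lceil h^3\Big(\frac{1404\,k}{\varepsilon}\Big)^2\Big\rceil,\qquad \mu=\Big\lceil 2^b\Big(b+\ln\frac{3k}{\varepsilon\delta}\Big)\Big\rceil,\qquad \eta=\frac{\varepsilon W}{3\mu^2(L+1)} .$$

*Algorithm 1 performs at most $4\mu^4(\lceil\log_2N\rceil+1)/\varepsilon$ crossovers. With probability at least $1-\delta$, every individual $z$ of its final population satisfies*

$$f(z)\ge f^*-\varepsilon W .$$

*Proof.* Lemma 3.4 gives a $b$-hierarchy of cost at most $\varepsilon W/3$, which does not depend on the population. A given region fails to be covered with probability at most

$$2^b(1-2^{-b})^\mu\le e^{\,b-\mu2^{-b}}\le\frac{\varepsilon\delta}{3k}.$$

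Whether a subfunction is bad depends on at most $k$ regions, so $\mathbb E[r(B)]\le\varepsilon\delta W/3$. By Markov's inequality, $r(B)\le\varepsilon W/3$ with probability at least $1-\delta$. In that case each of the three losses in Lemma 3.5 is at most $\varepsilon W/3$.

To count the crossovers, fix an index $i$. Over the whole run, the value of individual $i$ stays in $[0,W]$ and increases by more than $\eta$ with every change. Thus at most $W/\eta$ passes change it, and $L+1$ passes do not. A pass has $\mu$ crossovers. The total over all indices is at most

$$\mu^2(L+1)\Big(\frac{3\mu^2}{\varepsilon}+1\Big)\le\frac{4\mu^4(L+1)}{\varepsilon}. \qquad\square$$

The proof uses only that the child is an offspring and satisfies (1). The theorem therefore also holds with optimal recombination, or with the better of the CPX and APX children.

The additive guarantee can be made relative. We write $\bar f$ for the mean of $f$ over all strings.

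**Corollary 3.7.** *Fix $h$, $\varepsilon$ and $\delta$, and suppose that the VIG has no $K_h$ minor. With a population size that depends only on these constants, and $O(\log N)$ crossovers, Algorithm 1 returns with probability at least $1-\delta$ a solution $z$ such that:*

1. *$f(z)\ge(1-\varepsilon)f^*$, if the subfunctions are nonnegative;*
2. *$f(z)-\bar f\ge(1-\varepsilon)(f^*-\bar f)$ for any nonconstant real-valued $f$, if the algorithm is run on the nonconstant Walsh terms of $f$, each shifted to have minimum zero.*

*If the values of the given subfunctions are polynomially bounded integers, the run time is $(N+M)^{1+o(1)}$ with high probability.*

*Proof.* Recall that we can take $k<h$. In each case, it suffices to bound $W$ by a constant multiple of the quantity being approximated and to rescale $\varepsilon$. For the first statement, $f^*\ge\bar f\ge2^{-k}W$.

For the second, write $f=\bar f+\sum_{S\ne\emptyset}a_S\chi_S$, where $\chi_S(x)=\prod_{v\in S}(-1)^{x_v}$. The shifted terms have $W=2\sum_S|a_S|$, and the VIG of the nonzero terms is a subgraph of the original one.

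Graphs without a $K_h$ minor have bounded average degree [19]. So the variables can be ordered in such a way that each has at most $\Delta=\Delta(h)$ earlier neighbors, and the VIG has a proper coloring with $\Delta+1$ colors. Put $m_v=\max_{S\ni v}|a_S|$. A variable is last in at most $2^\Delta$ nonzero terms, so $W\le2^{\Delta+1}\sum_vm_v$.

For a color class $I$, write

$$f-\bar f=g_0+\sum_{v\in I}\chi_{\{v\}}\,g_v,$$

where the functions $g$ depend only on variables outside $I$, and $g_0$ has mean zero. Draw those variables uniformly, and choose each $x_v$ with $v\in I$ optimally. No Walsh coefficient of $g_v$ exceeds $\mathbb E|g_v|$ in absolute value. Hence

$$f^*-\bar f\ge\sum_{v\in I}\mathbb E|g_v|\ge\sum_{v\in I}m_v .$$

Summing over the colors gives $W\le2^{\Delta+1}(\Delta+1)(f^*-\bar f)$.

Finally, a minimum cut with polynomially bounded integer capacities can be found in almost-linear time with high probability [5]. The Walsh coefficients become integers after multiplication by $2^k$, and the infinite capacities in Lemma 3.1 can be replaced by $2W+1$. □

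Among minor-closed families of graphs, the hypothesis excludes only the family of all graphs. There, MAX-3SAT has no polynomial-time approximation scheme unless P = NP.

## 4 PERFORMANCE COMPARISON

We now show that the flips cannot be omitted from Algorithm 1, and that three standard heuristics lack its guarantee. Let $m$ be a positive multiple of 8 and let $N=3m+1$. The variables are a *hub* $u$ and $m$ triples $(a_i,b_i,c_i)$. Define

$$f=30m\,(1-u)+\sum_{i=1}^m\big(48\,u\,a_ib_ic_i+3-a_i-b_i-c_i\big). \tag{7}$$

The VIG consists of $m$ copies of $K_4$ that share the articulation point $u$. It is planar, so Corollary 3.7 applies. The optimum is $48m$, and the all-zeros string has value $33m=\frac{11}{16}f^*$. We call a solution *good* if its value exceeds $33m$.

**Proposition 4.1.** *The following statements hold for function (7).*

1. *Every good solution is at Hamming distance more than $2m$ from the all-zeros string.*
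2. *Consider DRILS with $\alpha\le1/2$, a hill climber that makes strictly improving one-bit moves, and any crossover that returns an offspring of its parents. It visits a good solution within $T$ iterations with probability at most $(T+1)(N+1)e^{-m/32}$.*
3. *For every fixed positive temperature, there is a starting point from which the one-bit Metropolis process visits a good solution within $T$ steps with probability at most $(2T+1)e^{-m/2}$.*
4. *Remove Line 8 from Algorithm 1, take any $\mu$, and define $\eta$ as in Theorem 3.6. With probability at least $1/2-\mu e^{-m/32}$, the result is not good.*

*Proof.* Let $s$ be the number of triples equal to $111$. If $u=0$, then $30m\le f\le33m$. If $u=1$, then $f\le45s+3m$. A good solution therefore has $u=1$ and $s>2m/3$, which proves the first statement.

For the second statement, note that turning a zero into a one is never improving in a triple with at most one 1. Suppose that a climb starts with fewer than $5m/8$ triples that have two or more ones. Then $s<5m/8$ throughout the climb. Changing $u$ from 1 to 0 gains $30m-48s>0$, so the climb ends at the all-zeros string and visits no good solution.

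If the bits are independently equal to 1 with probability $\alpha\le1/2$, the supposition fails with probability at most $e^{-m/32}$, by Hoeffding's inequality. Conditioning on exactly $\alpha N$ ones multiplies this bound by at most $N+1$. This covers the initial string and each perturbation of the all-zeros string. Until a failure occurs, both parents are the all-zeros string, and so is their child.

For the third statement, let $\pi$ be the stationary distribution, and start from $\pi$ conditioned on $u=0$. The triples are then independent, and each equals $111$ with probability at most $1/8$. So $s\ge5m/8$ has probability at most $e^{-m/2}$. When $s=5m/8$, flipping $u$ does not change $f$. At any later step, the probability that $s=5m/8$ is thus at most

$$\frac{\pi(s=5m/8)}{\pi(u=0)}\le2e^{-m/2}.$$

Since $s$ changes by at most one per step, a union bound proves the estimate for this random start. It then holds for some fixed start.

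For the last statement, with the stated probability the first individual has $u=0$ and all initial individuals have $s\le m/4$. Those with $u=1$ then have value below $15m$. Cross one of them with any string that has $u=0$. Every subfunction reads $u$, so an offspring with $u=1$ has $\underline f<15m$. The parent with $u=0$ has $\underline f\ge30m$. Thus CPX returns a child with $u=0$.

Each individual is first crossed with individual 1. If it has $u=1$, it gains more than $15m$, which exceeds $\eta$ because $W=78m$ and $L+1\ge6$. By the same argument, it keeps $u=0$ for the rest of the generation. After the first generation, no individual has $u=1$, and recombination cannot restore that value. □

With Line 8 in place, the hub stays locked while the triples are recombined. The individuals with $u=1$ have time to collect triples equal to $111$ before they are compared with the others on the value of $u$.

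## 5 CONCLUSIONS

We have shown that flipping variables in a parent before recombination, the idea behind APX, leads to a worst-case guarantee for a complete genetic algorithm. With a minimum cut crossover, a constant-size random population and $O(\log N)$ recombinations approximate any pseudo-Boolean function whose VIG excludes a fixed minor, to any fixed accuracy. The variables to flip are determined by their weighted degrees alone.

The population size in Theorem 3.6 is exponential in $h^3k^2/\varepsilon^2$, with large constants, and is not a practical recommendation. We have not evaluated the algorithm experimentally. The theorem does not cover random NK landscapes with $K\ge2$, whose interaction graphs typically contain large clique minors.

Two questions remain open. The first is whether PX or APX alone can replace the minimum cut in Algorithm 1. The second is whether a constant population suffices on all graph classes with strongly sublinear separators. Lemma 3.5 holds for every VIG, so the guarantee extends to any class that has hierarchies of arbitrarily small relative cost with bounded $b$.
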